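# The Limits of Distance Kernels for Sliced Inverse Regression in Metric Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract:* Metric sliced inverse regression estimates sufficient predictors by sums of functions of the distances to the sample points. We determine how accurate such sums can be when the kernel is arbitrary, and possibly indefinite. The response is binary, the class probability is Lipschitz, and the loss is the $L_2$ error in the inverse regression direction. Over compact metric spaces with doubling dimension at most $D$ and kissing number at most $\beta$, where $4\le\beta\le 2^{(D-1)/2}$, the best worst-case rate is $n^{-\Theta(\alpha)}$, with absolute constants and $\alpha^{-1}=\beta D\log(2D/\log_2\beta)$. The required sample size can therefore be doubly exponential in $D$, even without noise, although local averaging attains $n^{-1/(D+2)}$. If the Gaussian or Laplace kernel is positive semi-definite at one bandwidth and $D\ge2$, we show that metric sliced inverse regression with an explicit kernel does attain $n^{-1/(D+2)}$. The mere existence of a universal distance kernel is not enough for this.

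## 1. Introduction

Sufficient dimension reduction replaces a predictor $X$ by a few functions of it that retain its information about a response $Y$. Sliced inverse regression (Li, 1991) finds linear functions, and its kernel versions find nonlinear ones (Lee, Li and Chiaromonte, 2013; Li and Song, 2017). Virta, Lee and Li (2022) carried this approach to predictors in a separable metric space $(\Omega,d)$. Their *metric sliced inverse regression* (MSIR) uses a kernel $\rho\{d(x,x')\}$, and returns predictors of the form
$$
x\mapsto\sum_{i=1}^n c_i\,\rho\{d(x,X_i)\}. \tag{1}
$$
When the kernel is positive semi-definite and a range condition holds, they prove the rate $n^{-1/4}$.

Both hypotheses are hard to check for a given metric. The geodesic Gaussian kernel, for example, cannot be positive semi-definite at every bandwidth on a curved manifold (Feragen, Lauze and Hauberg, 2015). The estimator can still be computed. One may thus hope to extend the theory to general metrics through a better function $\rho$, a treatment of indefinite kernels, or adaptive tuning. All these modifications keep the form (1).

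In this article, we determine how far such an extension can go. We enlarge (1) by giving each center its own arbitrary function $\rho_i$, and consider a binary response with a Lipschitz class probability. The answer depends on the doubling dimension $D$ and the kissing number $\beta$, both defined in Section 2, through
$$
\alpha(D,\beta)=\frac{1}{\beta D\log(2D/\log_2\beta)}. \tag{2}
$$
For $4\le\beta\le2^{(D-1)/2}$, we construct a space and a noiseless model on which every such sum has $L_2$ error at least $n^{-C\alpha}/8$. We then construct an estimator of the same form whose error is at most $Cn^{-c\alpha}$ on every space with these parameters. The constants are absolute, so every factor in (2) is necessary. Finally, we give a quantitative form of positive definiteness under which MSIR itself avoids the obstruction.

The closest earlier work is that of Davies (1971), who found a compact metric space with two distinct probability measures that agree on all balls. His result is qualitative, and his space is not doubling. We borrow his idea of stacking, across scales, a graph whose neighborhoods balance two types of vertices. To get the sharp exponent, we replace his graph by a structure that balances balls of many radii at once, and adapt a signed measure to the centers through a stopping time. Our upper bound uses the estimate of Aldaz (2018) for averaging operators, within a residual correction scheme in the spirit of Floater and Iske (1996) and Bühlmann and Yu (2003). For generalized sliced inverse regression, Choi, Tang and Li (2026) recently improved $n^{-1/4}$ to nearly $n^{-1/3}$, assuming a positive definite kernel, a range condition and fast eigenvalue decay. Our question is what can be achieved under conditions on the metric alone. We know of no earlier determination of this exponent.

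Section 2 sets up the problem, and Section 3 gives the lower bound. Section 4 defines the matching estimator, and Section 5 states the convergence rates. The proofs are in Appendix A.

## 2. Distance Expansions for Metric Space Data

Throughout, $(\Omega,d)$ is compact with diameter at most one, $B(x,r)$ is a closed ball, and $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Assumption 1.** For a real number $D$ and an integer $\beta$:

(a) every ball $B(x,r)$ is covered by at most $2^D$ balls of radius $r/2$;

(b) no ball $B(x,r)$ contains more than $\beta$ points whose pairwise distances exceed $r$.

The least such $D$ is the doubling dimension. The least such $\beta$ is the equal radius Besicovitch constant (Aldaz, 2018), which we call the *kissing number*. Part (a) implies (b) with $\beta=\lfloor2^D\rfloor$. It also gives, for $0<\delta\le4$, a Borel partition of $\Omega$ into at most $(4/\delta)^D$ cells of diameter at most $\delta$. We call this a *$\delta$-partition*.

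**Assumption 2.** The response takes values in $\{0,1\}$, and $\eta(x)=P(Y=1\mid X=x)$ is a 1-Lipschitz function from $\Omega$ to $[0,1]$.

In this setting $\eta(X)$ generates the central $\sigma$-field. Under the denseness and range conditions of Virta et al. (2022), the range of their operator $\Lambda_{\mathrm{SIR,D}}$ is spanned by $\eta$, up to an additive constant. The range of its sample version is spanned by
$$
\hat f=(\hat\Sigma_{XX}+\tau I)^{-1}\,\mathrm E_n[(Y-\bar Y)\,\kappa(\cdot,X)], \tag{3}
$$
where $\kappa$ is the kernel, $\hat\Sigma_{XX}$ is its sample covariance operator, $\tau$ is the ridge parameter, and $\mathrm E_n$ is the sample mean. As location and scale are irrelevant, we assess an estimate $g$ by
$$
\ell(g)=\inf_{c_0,c_1\in\mathbb R}\|\eta-c_0-c_1g\|_{L_2(P_X)}.
$$
For nonconstant square-integrable $\eta$ and $g$, we have $\ell(g)^2=\mathrm{Var}(\eta)\{1-\mathrm{corr}^2(\eta,g)\}$.

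**Definition 1.** A *distance expansion* with centers $z^1,\dots,z^n\in\Omega$ is a function $\sum_{i=1}^n\rho_i\{d(\cdot,z^i)\}$, where the $\rho_i$ are arbitrary real Borel functions.

The expansions with given centers form a linear space containing the constants. When the centers are the sample points, this space contains every linear combination of MSIR predictors, whatever the kernel, bandwidth or regularization. We study
$$
R_n(D,\beta)=\sup_{(\Omega,d)}\ \inf_{\hat g}\ \sup_P\ \mathrm E\,\ell(\hat g).
$$
Here $(\Omega,d)$ satisfies Assumption 1, $P$ satisfies Assumption 2, and $\hat g$ is any estimator that outputs a distance expansion centered at $X_1,\dots,X_n$.

We make two remarks. First, averaging $Y$ over a $\delta$-partition with $\delta=4n^{-1/(D+2)}$ has error $O(n^{-1/(D+2)})$. This is the usual minimax rate for Lipschitz regression in dimension $D$ (see Kpotufe, 2011), and it is our benchmark. Second, $\ell$ measures recovery of the direction that MSIR estimates. Our lower bounds do not cover nonlinear transformations of expansions, such as the ratio of two of them.

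## 3. Lower Bound for Metric Sliced Inverse Regression

### 3.1 The space

Fix $4\le\beta\le2^{(D-1)/2}$, and put
$$
M=\beta-1,\qquad T=\Big\lfloor\frac{D}{\log_2(2M^2)}\Big\rfloor\ge1,\qquad\lambda=2^{1/T},\qquad H=1+\lfloor T\log_2T\rfloor.
$$
Let $V$ consist of the words of length $H$ or $H+1$ over $\{1,\dots,M\}$. We call the short words *hubs* and the long words *leaves*. The hub of a leaf is its prefix of length $H$. Set $a(u)=0$ for a hub and $a(u)=1$ for a leaf.

Let $t(u,w)$ be $H$ minus the length of the longest common prefix of the first $H$ letters of $u$ and $w$. Then $t$ satisfies the ultrametric inequality. For $u\ne w$, define
$$
e(u,w)=\min\{t(u,w)+a(u)+a(w),\,H+1\}\in\{1,\dots,H+1\}.
$$
For $1\le m\le H$, let $N_m(u)=\{u\}\cup\{w\neq u:e(u,w)\le m\}$. There are three cases.

- If $u$ is a hub, $N_m(u)$ consists of the $M^m$ hubs with $t(u,\cdot)\le m$ and the $M^m$ leaves with $t(u,\cdot)\le m-1$.
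- If $u$ is a leaf with hub $u'$ and $m\ge2$, then $N_m(u)=N_{m-1}(u')$.
- If $u$ is a leaf with hub $u'$, then $N_1(u)=\{u,u'\}$.

Thus **every $N_m(u)$ contains equally many hubs and leaves**, although $V$ has $M$ times as many leaves as hubs. When $H=1$, this is the graph of Davies (1971).

Let $\Omega=\{-1,1\}\times V^{\mathbb N}$, with points $x=(x_0,x_1,\dots)$. If $x$ and $y$ first differ at coordinate $l$, set
$$
d(x,y)=1\quad(l=0),\qquad d(x,y)=\lambda^{e(x_l,y_l)-1-lH}\quad(l\ge1). \tag{4}
$$

**Lemma 1.** *Formula (4) defines a compact metric space of diameter one that satisfies Assumption 1.*

### 3.2 The bound

Let $X$ have independent uniform coordinates, and let $Y=(1+X_0)/2$. Assumption 2 holds, since the two classes are at distance one. Write
$$
K=|V|=M^H(M+1),\qquad q=\frac{M+1}{M-1},\qquad\gamma=\frac{\log q}{\log K}.
$$

**Theorem 1.** *Suppose $4\le\beta\le2^{(D-1)/2}$. Then $\gamma\le C\alpha(D,\beta)$. In the model above, for every $n\ge1$, every distance expansion $g$ with $n$ centers satisfies*
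$$
\ell(g)\ge\tfrac18\,n^{-\gamma}.
$$

Theorem 1 is deterministic, and the centers and the functions $\rho_i$ may be chosen with full knowledge of the distribution. The model is otherwise very easy. The nearest neighbor rule recovers $\eta$ exactly once each of the $2K$ values of $(X_0,X_1)$ has been observed.

The next result shows that the guarantee of Virta et al. (2022) is unstable under small changes of the metric.

**Corollary 1.** *For every $\epsilon>0$, there are a compact set with two metrics satisfying $(1+\epsilon)^{-1}d'\le d\le(1+\epsilon)d'$, and one distribution of $(X,Y)$, with the following properties.*

*(a) Under $d'$, the Gaussian kernel is positive semi-definite, the hypotheses of Theorem 4 of Virta et al. (2022) hold, and $\ell(\hat f)=O_p(n^{-1/4})$ for $\tau=n^{-1/4}$.*

*(b) Under $d$, every distance expansion with $n$ centers has $\ell\ge n^{-\epsilon}/8$.*

## 4. Sample Estimation

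We next construct an expansion that matches Theorem 1. Suppose Assumption 1 holds with $2\le\beta\le2^D$. Let $P_n$ be the empirical distribution of the predictors, and put
$$
v(x,s)=P_n\{B(x,s)\},\qquad\varepsilon=10^{-5},\qquad\theta=\frac{\varepsilon\log_2\beta}{D},\qquad L=\beta^{1/4}.
$$

In Step 1, we compute a least squares fit $f_0$ of $Y$ on $X$ among the 1-Lipschitz functions from $\Omega$ to $[0,1]$. This pilot need not be a distance expansion.

In Step 2, we identify, at each scale $r$, the sample points around which the mass grows moderately:
$$
G_r=\{X_i:v(X_i,r)\le2^{9D}v(X_i,r/4)\},\qquad G_{r,s}=\{x\in G_r:v(x,s+\theta r)\le Lv(x,s)\}.
$$
For a function $f$ on $\Omega$, define
$$
U_rf(y)=\frac4r\int_{r/2}^{3r/4}\int_{G_{r,s}}\frac{f(x)\,\mathbb I\{d(x,y)\le s\}}{v(x,s)}\,dP_n(x)\,ds.
$$
This is a distance expansion centered at the sample points.

In Step 3, we remove such expansions from the pilot at decreasing scales:
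$$
f_{j+1}=f_j-\beta^{-1}U_{\theta^j}f_j,\qquad 0\le j<J=\Big\lfloor\frac{\log n}{4D\log(1/\theta)}\Big\rfloor.
$$
The estimator is the distance expansion $\hat g=f_0-f_J=\beta^{-1}\sum_{j<J}U_{\theta^j}f_j$.

The construction explains (2). Each iteration reduces the bound on the squared residual by a fraction of order $1/\beta$, and multiplies the number of relevant cells by about $\theta^{-D}$.

## 5. Asymptotic Theory

### 5.1 General metrics

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $2\le\beta\le2^D$. Then, for all $n\ge1$,*
$$
\mathrm E\|\hat g-\eta\|^2_{L_2(P_X)}\le Cn^{-c\,\alpha(D,\beta)}.
$$

Theorems 1 and 2 together give our main result.

**Theorem 3.** *For all $n\ge1$ and $4\le\beta\le2^{(D-1)/2}$,*
$$
\tfrac18\,n^{-C\alpha(D,\beta)}\le R_n(D,\beta)\le Cn^{-c\,\alpha(D,\beta)}.
$$

Now impose only Assumption 1(a), with $D\ge5$. Taking $\beta=\lfloor2^{(D-1)/2}\rfloor$ in Theorem 1 and $\beta=\lfloor2^D\rfloor$ in Theorem 2 places the best exponent between $c/(D2^D)$ and $C/(D2^{D/2})$. In the worst case, reaching error $\epsilon<1/8$ requires
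$$
n\ge(8\epsilon)^{-cD2^{D/2}},
$$
compared with order $\epsilon^{-(D+2)}$ for local averaging. We do not determine the exponent up to constants when $\beta$ is much larger than $2^{D/2}$. We also note that the example is totally disconnected, and does not show that MSIR is slow on any particular manifold.

### 5.2 Positive semi-definite kernels

The following condition removes the dependence on $\beta$.

**Assumption 3.** There is a positive semi-definite kernel $\kappa_0=\rho_0(d)$ with $\rho_0(0)=1$ such that $b^{-1}d^{2\nu}\le1-\kappa_0\le b\,d^{2\nu}$, for some $b\ge1$ and $0<\nu\le1$.

Assumption 3 holds with $\nu=1$ if the Gaussian kernel is positive semi-definite at one bandwidth. It holds with $\nu=1/2$ if the same is true of the Laplace kernel.

**Theorem 4.** *Suppose Assumptions 1(a), 2 and 3 hold, with $D\ge2$. Then*
$$
\kappa=1-\{\pi^{-1}\arccos\kappa_0\}^{1/2}
$$
*is a positive semi-definite distance kernel. With this kernel and $\tau=n^{-(D+\nu/2)/(D+2)}$, the MSIR estimator (3) satisfies $\mathrm E\,\ell(\hat f)^2\le Cn^{-2/(D+2)}$, where $C$ depends only on $D,b,\nu$.*

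No range condition and no regularity of $P_X$ are needed. The proof represents $\kappa$ by random partitions, an idea that appears in Charikar (2002), Rahimi and Recht (2007), and O'Reilly and Tran (2024).

Universality of a kernel, meaning that its reproducing kernel Hilbert space (RKHS) is dense in the continuous functions, cannot replace Assumption 3.

**Theorem 5.** *Suppose $4\le\beta\le2^{(D-1)/2}$. There are a space and a distribution satisfying Assumptions 1 and 2 such that:*

*(a) the space has a continuous, universal, positive semi-definite distance kernel;*

*(b) for infinitely many $n$, with probability at least $1-1/n$, every distance expansion centered at $X_1,\dots,X_n$ has $\ell\ge n^{-2\gamma}$.*

## Appendix A. Proofs of the theoretical results

**Proof of Lemma 1:** Points that first differ at coordinate $l\ge1$ have distance in $[\lambda^{-lH},\lambda^{-(l-1)H}]$.

*Triangle inequality.* Let $x,y$ first differ at $l$, and take any $z$. If $l=0$, or $z$ differs from $x$ before $l$, or $z_l\in\{x_l,y_l\}$, then $d(x,y)\le\max\{d(x,z),d(z,y)\}$.

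Otherwise $x_l,y_l,z_l$ are distinct. By the ultrametric inequality and symmetry, we may assume $t(x_l,y_l)\le t(x_l,z_l)$. Then $e(x_l,y_l)\le e(x_l,z_l)+1$. Since $\lambda-1\le1/T$ and $\lambda^{H-1}\le T$,
$$
d(x,y)-d(x,z)\le(1-\lambda^{-1})\lambda^{-(l-1)H}=(\lambda-1)\lambda^{H-1}\lambda^{-lH}\le\lambda^{-lH}\le d(z,y).
$$
So $d$ is a metric. It induces the product topology, which is compact.

*Balls.* The nonzero distances are of the form $\lambda^{-j}$, $j\ge0$, so it suffices to consider these radii. For $j=0$ the ball is $\Omega$. For $j\ge1$, write $j=lH+1-m$ with $l\ge1$ and $1\le m\le H$. Then
$$
B(x,\lambda^{-j})=\{y:\ y_k=x_k\text{ for }k<l,\ \ y_l\in N_m(x_l)\}. \tag{5}
$$

*Doubling.* We show that a ball of radius $\lambda^{-j}$ is covered by $2M^2$ balls of radius $\lambda^{-j-1}$. Iterating $T$ times then gives Assumption 1(a), because $(2M^2)^T\le2^D$.

The set $V$ is covered by $M$ sets $N_H(u)$, with one hub $u$ for each first letter. Hence a cylinder that fixes coordinates $0,\dots,l$ is covered by $M$ balls of radius $\lambda^{-lH-1}$. If $j=0$ or $m=1$, the ball is a union of at most $2M$ such cylinders, and the claim follows.

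Suppose $m\ge2$. For a hub $u$, the set $N_m(u)$ is covered by $M^2$ sets $N_{m-1}(w)$: take one hub $w$ from each class of the relation $t\le m-2$ within $\{t(u,\cdot)\le m\}$. For a leaf $u$, the set $N_m(u)=N_{m-1}(u')$ needs no splitting.

*Kissing number.* By (5), it suffices to split each $N_m(u)$ into at most $M+1$ parts within which $e\le m$. For a hub $u$, the hubs form one part. The leaves form $M$ parts, namely the classes of $t\le m-2$ if $m\ge2$, and singletons if $m=1$. For a leaf $u$, use $N_m(u)=N_{m-1}(u')$ or $|N_1(u)|=2$. ∎

**Proof of Theorem 1:** We have $\log q\le2/(\beta-2)\le4/\beta$ and $\log K\ge(1+T\log_2T)\log M$. Moreover, $T\ge\max\{1,\lfloor D/(3\log_2\beta)\rfloor\}$. Thus $\log K\ge cD\log(2D/\log_2\beta)$, which gives $\gamma\le C\alpha$.

Let $\xi=q$ on leaves and $\xi=-q$ on hubs. Then $\xi$ has mean one on $V$, and sums to zero over every $N_m(u)$.

Fix centers $z^1,\dots,z^n$. Let $S(x)$ be the number of $l\ge0$ for which $(x_0,\dots,x_l)$ is a prefix of some center. For $l\ge1$, the event $\{S\ge l\}$ depends only on $x_0,\dots,x_{l-1}$, and has probability at most $n/(2K^{l-1})$. Consequently
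$$
\psi_l(x)=x_0\prod_{k=1}^{\min\{l,S(x)\}}\xi(x_k),\qquad l\ge0,
$$
is a martingale in the coordinate filtration, and $|\psi_l|\le q^S$. Put $l_0=\lceil\log n/\log K\rceil$. Since $q\le2$ and $K\ge12$,
$$
\mathrm E\,q^{2S}\le q^{2l_0}\Big\{1+\frac{q^2}2\sum_{k\ge0}(q^2/K)^k\Big\}\le4q^{2l_0}\le16n^{2\gamma}. \tag{6}
$$
So $\psi_l$ converges in $L_2$ to some $\psi$ with $\|\psi\|_{L_2}\le4n^\gamma$. By the martingale property, $\mathrm E\psi=0$ and $\mathrm E(\psi\eta)=\mathrm E(\psi_0\eta)=1/2$.

Let $B$ be the ball (5) around a center $z^i$. On $B$ we have $S\ge l$, and $\psi_{l-1}$ is constant. Hence $\mathrm E(\psi\mathbb I_B)=\mathrm E(\psi_l\mathbb I_B)$ is a multiple of $\sum_{w\in N_m(z^i_l)}\xi(w)=0$. It follows that $\psi$ integrates to zero over every sphere around $z^i$. It is therefore orthogonal to every square-integrable function of $d(\cdot,z^i)$.

Now let $g$ be a square-integrable expansion, and merge terms with equal centers. Each term takes finitely many values outside any neighborhood of its center, so each term is itself square integrable. Thus $\mathrm E(\psi g)=0$, and
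$$
\tfrac12=\mathrm E\{\psi(\eta-g)\}\le4n^\gamma\|\eta-g\|_{L_2}.
$$
The resulting bound on $\|\eta-g\|_{L_2}$ is trivial if $g\notin L_2$. It applies also to $c_0+c_1g$, which proves the theorem. ∎

**Proof of Corollary 1:** Take $\beta=4$, and $D$ so large that $\lambda\le1+\epsilon$ and $\gamma\le\epsilon$. Part (b) is Theorem 1.

Define $d'$ by (4), with $t+1$ in place of $e$. Then $d'$ is an ultrametric, and $|e-(t+1)|\le1$ gives the comparison with $d$. The Gaussian kernel $\kappa=\rho(d')$ is a positive mixture of indicators of the equivalence relations $d'\le r$. It is therefore positive semi-definite, and it is bounded and continuous.

The law of $d'(x,X)$ does not depend on $x$. Hence
$$
\mathrm E\{\kappa(x,X)X_0\}=\mathrm E[\{\kappa(x,X)-\rho(1)\}X_0]=c_*x_0
$$
for some $c_*>0$. So $u(x)=x_0$ belongs to the RKHS, $\Sigma_{XX}u=c_*u$, and the centered class means are $\pm c_*u$. The between-class covariance operator thus has range $\mathrm{span}(u)\subseteq\mathrm{ran}(\Sigma_{XX}^2)$, as the cited theorem requires.

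That theorem gives $\|\hat\Lambda_{\mathrm{SIR,D}}-\Lambda_{\mathrm{SIR,D}}\|_{\mathrm{OP}}=O_p(n^{-1/4})$. Since $\hat\Lambda_{\mathrm{SIR,D}}u$ is a multiple of $\hat f$, and $\Lambda_{\mathrm{SIR,D}}u$ is a nonzero multiple of $u=2\eta-1$, part (a) follows. ∎

**Proof of Theorem 2:** We first establish two auxiliary lemmas. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the norm and inner product of $L_2(P_n)$, and let
$$
\omega_\delta f(y)=\sup_{y'\in B(y,\delta)}|f(y')-f(y)|.
$$
For a sample point $x$, let $A_sf(x)$ be the $P_n$-average of $f$ over $B(x,s)$. We use Schur's test: a nonnegative kernel whose integrals in the two variables are at most $a_1$ and $a_2$ has $L_2$ operator norm at most $(a_1a_2)^{1/2}$.

The first lemma is the bound of Aldaz (2018), with a short proof for empirical measures.

**Lemma 2.** *For all $y\in\Omega$ and $s>0$, $\int_{B(y,s)}v(x,s)^{-1}dP_n(x)\le\beta$.*

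*Proof.* Among the sample points in $B(y,s)$, choose one that minimizes $v(\cdot,s)$. Delete all points within distance $s$ of it, and repeat. The chosen points have pairwise distances exceeding $s$, so there are at most $\beta$ rounds. If $x$ is chosen, the points deleted in that round have mass at most $v(x,s)$, and each has $v(\cdot,s)\ge v(x,s)$. Each round therefore contributes at most one. ∎

The second lemma shows that one iteration reduces the residual while adding little oscillation at smaller scales.

**Lemma 3.** *For bounded $f$, $r>0$ and $0<\delta\le\theta r$:*

*(a) $\|U_rf\|_n\le\sqrt\beta\,\|f\|_n$ and $\|U_rf\|_\infty\le\beta\|f\|_\infty$;*

*(b) $\|\omega_\delta(U_rf)\|_n\le12\beta\{\varepsilon\delta/(\theta r)\}^{1/2}\|f\|_n$;*

*(c) $\langle U_rf,f\rangle_n\ge\frac34\|f\|_n^2-4\|\omega_rf\|_n^2$.*

*Proof.* Part (a) follows from Lemma 2 and Schur's test.

Let $\mathrm E_s$ denote the average over $s\in[r/2,3r/4]$. For $x\in G_r$, the monotonicity of $v(x,\cdot)$ and cancellation in the integral give
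$$
\mathrm E_s\log_2\frac{v(x,s+\delta)}{v(x,s-\delta)}\le\frac{8\delta}r\log_2\frac{v(x,r)}{v(x,r/4)}\le\frac{72D\delta}r. \tag{7}
$$

For (b), the triangle inequality gives $\omega_\delta(U_rf)(y)\le\int k(x,y)|f(x)|\,dP_n(x)$, where
$$
k(x,y)=\mathrm E_s\,\frac{\mathbb I(x\in G_{r,s})\,\mathbb I\{s-\delta<d(x,y)\le s+\delta\}}{v(x,s)}.
$$
On $G_{r,s}$ we have $1/v(x,s)\le L/v(x,s+\delta)$. By Lemma 2, the integral of $k$ in $x$ is at most $L\beta$. By (7) and the inequality $1-1/u\le\log_2u$ for $u\ge1$, its integral in $y$ is at most $72LD\delta/r$. The squared operator norm is thus at most
$$
72L^2\beta D\frac\delta r=72\,\varepsilon\beta^{3/2}(\log_2\beta)\frac\delta{\theta r}\le144\,\varepsilon\beta^2\frac\delta{\theta r}.
$$

For (c), put $F=\|f\|_n$ and $W=\|\omega_rf\|_n$. Apply Markov's inequality to (7) with $\delta=\theta r$. For each $x\in G_r$, the fraction of $s$ with $x\notin G_{r,s}$ is at most $72D\theta/\log_2L=288\varepsilon\le1/32$. Since $|A_sf-f|\le\omega_rf$ for $s\le r$,
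$$
\langle U_rf,f\rangle_n=\mathrm E_s\int_{G_{r,s}}f\,A_sf\,dP_n\ge\frac{31}{32}\int_{G_r}f^2dP_n-FW. \tag{8}
$$

It remains to control $f$ outside $G_r$. Cover $B(y,r)$ by $2^{3D}$ balls of radius $r/8$. Each lies in $B(x,r/4)$ for every point $x$ that it contains. Therefore
$$
\int_{B(y,r)\setminus G_r}\frac{dP_n(x)}{v(x,r)}\le2^{-9D}\int_{B(y,r)}\frac{dP_n(x)}{v(x,r/4)}\le2^{-6D}\le\frac1{64}.
$$
Schur's test and $|f|\le|A_rf|+\omega_rf$ now give $\int_{G_r^c}f^2dP_n\le F^2/32+2W^2$. Substituting this in (8), and using $FW\le3F^2/16+4W^2/3$, proves (c). ∎

We now prove the theorem. Put $F_j=\|f_j\|_n$ and $W_j=\|\omega_{\theta^j}f_j\|_n$. Since $f_0$ is 1-Lipschitz, Lemma 3 yields $\|f_j\|_\infty\le2^j$ and
$$
F_{j+1}^2\le\Big(1-\frac1{2\beta}\Big)F_j^2+\frac8\beta W_j^2,\qquad W_j\le\theta^j+12\sqrt\varepsilon\sum_{k<j}\theta^{(j-k-1)/2}F_k.
$$
Let $p=\{1-1/(4\beta)\}^{1/2}$, so that $p-\sqrt\theta\ge1/2$. Suppose $F_k\le12p^k$ for all $k\le j$, as is true for $j=0$. Then $W_j\le(1+288\sqrt\varepsilon)p^j\le2p^j$, and
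$$
F_{j+1}^2\le\Big\{144\Big(1-\frac1{2\beta}\Big)+\frac{32}\beta\Big\}p^{2j}\le144p^{2j+2}.
$$
By induction, $F_J+W_J\le14p^J$.

Next we pass from $P_n$ to $P_X$. Take a $\theta^J$-partition, and let $\Delta=\sum_Q|P_n(Q)-P_X(Q)|$, summed over its cells. By the Cauchy–Schwarz inequality, $\mathrm E\Delta\le(4/\theta^J)^{D/2}n^{-1/2}$. Also,
$$
\int f_J^2\,dP_X\le\sum_QP_n(Q)\sup_Qf_J^2+4^J\Delta\le(F_J+W_J)^2+4^J\Delta.
$$
If $J\ge1$, then $4^J\mathrm E\Delta\le\theta^{-JD}n^{-1/2}\le n^{-1/4}$. If $J=0$, then $\int f_J^2dP_X\le1$. In both cases,
$$
\mathrm E\int f_J^2\,dP_X\le196\exp\{-J/(4\beta)\}+n^{-1/4}\le Cn^{-c\alpha},
$$
because $\log(1/\theta)\le C\log(2D/\log_2\beta)$.

Finally, consider the pilot. For each candidate $f$, the loss $\{y-f(x)\}^2$ lies in $[0,1]$ and is 2-Lipschitz in $x$. Replace $x$ by a representative of its cell in a $\delta$-partition. This bounds the expected uniform difference between empirical and population risks by $4\delta+\{2(4/\delta)^D/n\}^{1/2}$. With $\delta=4n^{-1/(D+2)}$, we obtain
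$$
\mathrm E\|f_0-\eta\|^2_{L_2(P_X)}\le36n^{-1/(D+2)}\le36n^{-c\alpha}.
$$
Since $\hat g-\eta=(f_0-\eta)-f_J$, the proof is complete. ∎

**Proof of Theorem 4:** In this proof, constants may depend on $D,b,\nu$. Let $\zeta=\pi^{-1}\arccos\kappa_0$, so that $cd^\nu\le\zeta\le Cd^\nu$. The binomial series gives
$$
\kappa=\sum_{k\ge1}w_k(1-\zeta)^k,\qquad w_k\ge ck^{-3/2}. \tag{9}
$$

*Random partitions.* Let $Z_1,Z_2,\dots$ be independent copies of a centered Gaussian process $Z$ with covariance $\kappa_0$. By Dudley's entropy bound and Assumption 1(a), we may take the paths continuous, and
$$
\mathrm E\sup_{y\in B(z,h)}|Z(y)-Z(z)|\le Ch^\nu.
$$
Let $\mathcal P_k$ be the partition of $\Omega$ by the values of $\mathbb I(Z_i\ge0)$, $i\le k$. Two points share a cell with probability $(1-\zeta)^k$. Thus each term in (9) is positive semi-definite, and so is $\kappa$. Let $\mathcal H$ be its RKHS.

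Say that $Z$ *cuts* a set if $\mathbb I(Z\ge0)$ is not constant on it. We claim that $Z$ cuts $B(z,h)$ with probability at most $Ch^\nu$. We may assume $bh^{2\nu}\le1/2$, so that $\kappa_0(\cdot,z)\ge1/2$ on the ball. The process $Z'=Z-\kappa_0(\cdot,z)Z(z)$ is independent of $Z(z)$, and $\mathrm E\sup_{B(z,h)}|Z'|\le Ch^\nu$. A cut forces $|Z(z)|\le2\sup_{B(z,h)}|Z'|$. As $Z(z)$ has a bounded density, the claim follows.

Fix $k$, put $h=k^{-1/\nu}$, and take a maximal $h$-separated set $\{z_i\}$. It has at most $Ch^{-D}$ points, and the balls $B_i=B(z_i,h)$ cover $\Omega$. If a cell of $\mathcal P_k$ meets both $B_i$ and $B_{i'}$, then each of the $k$ processes either cuts one of these balls or fails to separate their centers. This has probability at most
$$
\{1-\zeta(z_i,z_{i'})+C/k\}^k\le C\exp[-c\{d(z_i,z_{i'})/h\}^\nu].
$$
At most $Cu^D$ centers lie within $uh$ of $z_i$, for $u\ge1$. Hence the largest diameter $\Delta_i$ of a cell of $\mathcal P_k$ meeting $B_i$ satisfies $\mathrm E\Delta_i^4\le Ch^4$.

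The number $Q_i$ of cells of $\mathcal P_{4k}$ meeting $B_i$ is at most two to the power of the number of processes that cut $B_i$. Thus $\mathrm EQ_i^2\le(1+C/k)^{4k}\le C$, and
$$
\sum_i\mathrm E(Q_i\Delta_i^2)\le Ck^{(D-2)/\nu}. \tag{10}
$$

*Approximation.* Let $\eta_j(x)$ be the infimum of $\eta$ over the cell of $\mathcal P_{2^j}$ containing $x$. Put $u_0=\eta_0$ and $u_j=\eta_j-\eta_{j-1}$. For $2^j\le k'<2^{j+1}$, the function $u_j$ is constant on the cells of $\mathcal P_{k'}$.

The random cell indicators form a feature map for $(1-\zeta)^{k'}$. So the squared norm of $\mathrm Eu_j$ in the RKHS of this kernel is at most
$$
\mathrm E\sum_{Q\in\mathcal P_{k'}}u_j(Q)^2\le C2^{j(D-2)/\nu}.
$$
For $j\ge1$, the last inequality is (10) with $k=2^{j-1}$, and for $j=0$ it is trivial.

Choose an integer $j_*\ge0$ such that $h=2^{-j_*/\nu}$ is of order $n^{-1/(D+2)}$. Let $g=\mathrm E\eta_{j_*}=\sum_{j\le j_*}\mathrm Eu_j$. Divide each $\mathrm Eu_j$ equally among the $2^j$ terms of (9) with index in $[2^j,2^{j+1})$. The norm formula for a sum of kernels gives
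$$
\|g\|_{\mathcal H}^2\le C\sum_{j\le j_*}2^{j/2+j(D-2)/\nu}\le Ch^{2-D-\nu/2}.
$$
As $\tau$ is of order $h^{D+\nu/2}$, and $\mathrm E\Delta_i\le Ch$ for $k=2^{j_*}$, we conclude that
$$
0\le g\le1,\qquad\|g-\eta\|_\infty\le Ch,\qquad\tau\|g\|^2_{\mathcal H}\le Ch^2. \tag{11}
$$

*Estimation.* The rest is a standard ridge regression argument. Let $\phi=\kappa(\cdot,X)-\mathrm E\kappa(\cdot,X)$, $\Sigma_\tau=\Sigma_{XX}+\tau I$, and $\mathcal N=\mathrm{tr}(\Sigma_{XX}\Sigma_\tau^{-1})$. We have $\|\kappa(\cdot,x)-\kappa(\cdot,y)\|_{\mathcal H}^2\le Cd(x,y)^{\nu/2}$. Splitting the trace along the span of the kernel functions at an $h$-net gives
$$
\mathcal N\le Ch^{-D}+Ch^{\nu/2}/\tau\le Ch^{-D},\qquad\mathcal N/n\le Ch^2.
$$

We use Lemma 3.6 of Rudi, Canas and Rosasco (2014). For independent, identically distributed vectors in the unit ball of a separable Hilbert space, with second moment operator $\Gamma$ and sample version $\Gamma_n$, it gives $\Gamma_n+tI\succeq(\Gamma+tI)/2$ with probability at least $1-\delta$, provided $9n^{-1}\log(n/\delta)\le t\le\|\Gamma\|$. The conclusion is trivial for $t>\|\Gamma\|$.

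Apply this to $\phi/2$, with $t=\tau/4$ and $\delta=1/n$, which is allowed for large $n$. Since $\mathrm E\|\Sigma_\tau^{-1/2}\mathrm E_n\phi\|^2=\mathcal N/n$, Markov's inequality handles the centering. We obtain $\hat\Sigma_{XX}+\tau I\succeq\Sigma_\tau/4$, outside an event of probability at most $(1+4\mathcal N)/n\le Ch^2$.

Put $\varrho=Y-g(X)$, so that $|\varrho|\le1$. Outside that event, (3) gives
$$
\|\Sigma_\tau^{1/2}(\hat f-g)\|_{\mathcal H}\le4\big\|\Sigma_\tau^{-1/2}\{\mathrm E_n(\varrho\phi)-\mathrm E_n\varrho\,\mathrm E_n\phi-\tau g\}\big\|_{\mathcal H}.
$$
By the Cauchy–Schwarz inequality, $\|\Sigma_\tau^{-1/2}\mathrm E(\varrho\phi)\|_{\mathcal H}\le\|\eta-g\|_\infty$. The right side therefore has second moment at most
$$
C\big(\|\eta-g\|_\infty^2+\mathcal N/n+\tau\|g\|_{\mathcal H}^2\big)\le Ch^2,
$$
by (11). Finally, $\ell(\hat f)\le\|\eta-g\|_\infty+\|\Sigma_\tau^{1/2}(\hat f-g)\|_{\mathcal H}$, and always $\ell\le1$. The latter bound covers the exceptional event and small $n$. ∎

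**Proof of Theorem 5:** Let $\Omega_l=\{-1,1\}\times V^l$, with the metric $d_l$ given by (4). It is a 1-Lipschitz retract of the space in Lemma 1, so it satisfies Assumption 1.

For integers $l_1<l_2<\cdots$ chosen below, put $\delta_1=1$ and $\delta_{k+1}=\delta_k\lambda^{-l_kH}/4$. On $\prod_k\Omega_{l_k}$, define $d(x,y)=\delta_kd_{l_k}(x^k,y^k)$, where $k$ is the first block in which $x$ and $y$ differ. Distances arising from block $k$ lie in $[4\delta_{k+1},\delta_k]$, so this is a compact metric space. For $2\delta_{k+1}\le r<2\delta_k$, balls of radius $r$ or $r/2$ fix the first $k-1$ blocks, restrict block $k$ to a ball, and leave later blocks free. Assumption 1 is thus inherited.

Consider $\kappa=\sum_k2^{-k}\mathbb I(d\le\delta_{k+1})$. Its $k$th indicator records agreement in the first $k$ blocks. Hence $\kappa$ is continuous and positive semi-definite, and its RKHS contains all cylinder indicators. The Stone–Weierstrass theorem gives (a).

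Let $X$ have independent uniform coordinates, and set $\eta(x)=\frac12+\frac14\sum_k\delta_kx_0^k$. Since $\sum_{j\ge k}\delta_j\le4\delta_k/3$, Assumption 2 holds. Take $n=n_k=\lfloor K^{(l_k-1)/3}\rfloor$. With probability at least $1-n^2K^{-(l_k-1)}\ge1-1/n$, the $k$th blocks of the sample points have distinct prefixes through coordinate $l_k-1$.

On this event, apply the construction in the proof of Theorem 1 to block $k$, with these $n$ blocks as centers. Let $\psi=\psi_{l_k}$, with one change. After the prefix of a sample point whose last coordinate is $u$, replace the last factor $\xi$ by the indicator of $V\setminus N_H(u)$ divided by its mean. This mean is $1-2/(M+1)=1/q$. The new factor thus has mean one and is bounded by $q$, so the martingale property and (6) are preserved.

Consider a ball around a sample point. If it does not restrict block $k$, then $\psi$ integrates to zero over it, by independence. If it is determined at a coordinate $l<l_k$ of block $k$, the same holds by the argument for Theorem 1. On every smaller ball, $\psi$ vanishes.

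So $\psi$ is orthogonal to all expansions centered at the sample points, while $\mathrm E(\psi\eta)=\delta_k/4$. Every such expansion therefore has $\ell\ge\delta_kn^{-\gamma}/16$. Since $\delta_k$ depends only on $l_1,\dots,l_{k-1}$, we can choose $l_k$ so large that $\delta_k/16\ge n_k^{-\gamma}$. This proves (b). ∎
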